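\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\rav}{\stackrel{\triangle}{=}}
\newcommand{\mm}[1]{{\mathbb{#1}}}
\newcommand{\mA}{{\mathfrak{A}}}
\newcommand{\mB}{{\mathfrak{B}}}
\newcommand{\V}{{\mathcal{V}}}
\newcommand{\cR}{{\mathcal{R}}}
\newcommand{\Inc}{\mathrm{Inc}}
\newcommand{\epsi}{\varepsilon}
\newcommand{\bo}{\hfill {$\Box$}}

\begin{document}

\title{\Large On asymptotic value without self-similarity:\\
a sharp threshold for dynamic games with constant limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two-person dynamic games in which finite-horizon payoffs with a terminal term have saddle points. The running cost is averaged with probability densities $\varrho_\lambda$ such that $\varrho_\lambda(0)\to0$. Let $w(r)$ bound the positive variation of $\ln\varrho_\lambda$ up to the $r$-quantile, and put $m=\int_0^1e^{-w(r)}dr$. Suppose that the value functions converge uniformly to a constant.

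If $m>1/2$, then the values for the long-time-average payoff converge uniformly to the same constant; the densities need not be self-similar. The number $1/2$ is sharp. For every $w$ with $m<1/2$, we construct a game in which several such families of densities have different constant uniform limits, and none of these limits agrees with the long-time-average limit at any state. For increasing two-step densities, we also settle the boundary case $m=1/2$.
\end{abstract}

By Hardy's theorem, the Ces\`aro and Abel means of a bounded sequence can only converge together, and then to the same number. This remains true when the means are optimized, provided the convergence is uniform in the initial state. See \cite{LS} for dynamic programming, \cite{OV} for control problems, \cite{Z16} for stochastic games, and \cite{K18a,K18b} for dynamic games. In continuous time, the case of a constant limit (the ergodic case) was the first to be treated \cite{Ar,AB}.

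Khlopin \cite{K15} passed from these two means to the payoffs
$$\int_0^\infty\varrho_\lambda(t)\,g\big(z(t)\big)\,dt$$
with general densities $\varrho_\lambda$ whose mass escapes to infinity. His two theorems have unequal hypotheses. To go from the Ces\`aro means to $\varrho_\lambda$, he needs only {\it regularity}: the variation of $\ln\varrho_\lambda$ up to each quantile must stay bounded. Wider classes were later allowed in \cite{Z18,K20}. For the way back, he needs {\it self-similarity}: each tail of $\varrho_\lambda$ must be a multiple of a member of the family. The weakest substitute known to us, condition $(\exists)$ of \cite{K20}, still asks for the convergence of the values for the tails of $\varrho_\lambda$.

We determine, for constant limits, when a bound on the variation of $\ln\varrho_\lambda$ suffices for the way back as well. Let $\alpha^+$ and $\alpha^-$ be the limits of the supremum and of the infimum, over all states, of the Ces\`aro values, and let $m$ be as in the abstract.

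The first result is a lower bound. Asymptotically, the oscillation of the $\varrho_\lambda$-value over the states is at least $(2m-1)(\alpha^+-\alpha^-)$, and a constant uniform limit must lie in the interval
\begin{equation}\label{interval}
\big[\,m\alpha^++(1-m)\alpha^-,\ (1-m)\alpha^++m\alpha^-\,\big].
\end{equation}
For $m>1/2$, this gives a Tauberian theorem without self-similarity.

The second result is an example. For $m<1/2$, any finitely many interior points of \eqref{interval} can be made the uniform limits for as many families of densities, in one game with $\alpha^-<\alpha^+$. Thus the ergodic constant may depend on the density. In the examples with distinct limits in \cite{LS,OV,Z16}, it is uniformity that fails. Here the limits are uniform and Bellman's principle holds exactly.

For instance, let the second half of the horizon weigh $\kappa\geq1$ times as much as the first half. If $\kappa<3$, a constant uniform limit is always the Ces\`aro limit. If $\kappa\geq3$, it need not be.

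The lower bound uses a discounted fixed point to detect $\alpha^+$. This device is due to Kohlberg and Neyman \cite{KN}; see also \cite{N03} and, for the one-sided form, \cite{GV}. The case $m=1$ is essentially a consequence of these works. What we add is the loss caused by the growth of a density, together with the game that shows this loss to be exact.

\section{General framework of dynamic game}

We use the setting of \cite{K15}. We are given a nonempty set $\Omega$ of states, a set $\mm{K}$ of processes $z:\mm{R}_{\geq0}\to\Omega$, and a running cost $g:\Omega\to[0,1]$ that is Borel-measurable along every process. Put $\Gamma(\omega)\rav\{z\in\mm{K}\,|\,z(0)=\omega\}$.

If $z'(\tau)=z''(0)$, then $z'\diamond_\tau z''$ equals $z'(t)$ for $t<\tau$ and $z''(t-\tau)$ for $t\geq\tau$. For $A',A''\subset\mm{K}$, the set $A'\diamond_\tau A''$ consists of all such concatenations with $z'\in A'$, $z''\in A''$.

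The first player maximizes and the second minimizes. Their strategies form nonempty families $\mA$ and $\mB$ of subsets of $\mm{K}$. The axioms of \cite{K15} are as follows; the first three are imposed on both families.
\begin{description}
\item[$(p)$] Every strategy meets every $\Gamma(\omega)$.
\item[$(\omega)$] If a strategy $A_\omega$ is chosen for each $\omega$, then some strategy $A$ satisfies $A\cap\Gamma(\omega)=A_\omega\cap\Gamma(\omega)$ for all $\omega$.
\item[$(\diamond)$] If $A',A''$ are strategies and $\tau>0$, then $A'\diamond_\tau A''$ is a strategy.
\item[$(s)$] $A\cap B\cap\Gamma(\omega)\neq\varnothing$ whenever $A\in\mA$, $B\in\mB$, $\omega\in\Omega$.
\end{description}
A bounded payoff $c:\mm{K}\to\mm{R}$ has the lower and upper values
$$\sup_{A\in\mA}\ \inf_{z\in A\cap\Gamma(\omega)}c(z)\ \leq\ \inf_{B\in\mB}\ \sup_{z\in B\cap\Gamma(\omega)}c(z),$$
where the inequality follows from $(s)$. It has a {\it saddle point} if they are equal for all $\omega$. We add one more axiom.
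\begin{description}
\item[$(v)$] For all $T>0$ and all bounded $U:\Omega\to\mm{R}$, the payoff $\int_0^Tg(z(t))\,dt+U(z(T))$ has a saddle point.
\end{description}

\begin{Definition}
A game with saddle point is a collection $(\Omega,\mm{K},g,\mA,\mB)$ that satisfies $(p),(\omega),(\diamond),(s),(v)$.
\end{Definition}

In \cite{K15}, saddle points are required only asymptotically and for particular payoffs. So $(v)$ is an additional assumption in our lower bound, and an additional property of our example.

Denote the value of the payoff in $(v)$ by $S_TU$. The operator $S_T$ is monotone and commutes with the addition of constants. Hence it is nonexpansive in the supremum norm.

\begin{lemma}\label{dpp}
In a game with saddle point, the payoff $\int_0^\infty f(t)g(z(t))\,dt$ has a saddle point for every summable $f\geq0$. Its value $\V[f]$ is nondecreasing in $f$, and $|\V[f]-\V[f']|\leq\|f-f'\|_{L_1}$.

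Let $0=\tau_0<\dots<\tau_n$, let $f=a_k>0$ on $[\tau_{k-1},\tau_k)$, and let $f=0$ on $[\tau_n,\infty)$. Then $\V[f]=U_1$, where
\begin{equation}\label{rec}
U_{n+1}=0,\qquad U_k=a_kS_{\tau_k-\tau_{k-1}}(U_{k+1}/a_k).
\end{equation}
\end{lemma}
\textbf{Proof.}
We start with a step function. The function $U_k$ is the value of the payoff
$$a_k\int_0^{\tau_k-\tau_{k-1}}g(z(t))\,dt+U_{k+1}\big(z(\tau_k-\tau_{k-1})\big).$$
By $(\omega)$, some $A_k\in\mA$ is $\epsi$-optimal for this payoff from all states at once. Every process of the strategy $(\dots(A_1\diamond_{\tau_1}A_2)\dots)\diamond_{\tau_{n-1}}A_n$ satisfies
$$a_k\int_{\tau_{k-1}}^{\tau_k}g(z(t))\,dt+U_{k+1}(z(\tau_k))\geq U_k(z(\tau_{k-1}))-\epsi,\qquad k=1,\dots,n.$$
Summing over $k$ and letting $\epsi\to0$, we see that the lower value is at least $U_1$. In the same way, the upper value is at most $U_1$.

Since $0\leq g\leq1$, both values are monotone and $1$-Lipschitz in $f\in L_1$. The step functions above are dense among the nonnegative summable functions, so the two values agree for all $f$.
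\bo

\section{On probability densities}

Put $\varpi_\lambda\rav\lambda1_{[0,1/\lambda]}$, so that $\V[\varpi_{1/T}]=S_T0/T$. By Lemma~\ref{dpp}, $S_{T+T'}0=S_TS_{T'}0$. Thus $\sup_\Omega S_T0$ is subadditive in $T$, and $\inf_\Omega S_T0$ is superadditive. Both lie in $[0,T]$, so there exist the limits
$$\alpha^+\rav\lim_{\lambda\downarrow0}\sup_\Omega\V[\varpi_\lambda],\qquad
\alpha^-\rav\lim_{\lambda\downarrow0}\inf_\Omega\V[\varpi_\lambda]=\sup_{\lambda>0}\inf_\Omega\V[\varpi_\lambda].$$
The Ces\`aro values converge uniformly to a constant exactly when $\alpha^+=\alpha^-$.

For a density $\varrho$ and $r\in(0,1)$, let $q[\varrho](r)$ be the least $q$ with $\int_0^q\varrho=r$. For an interval $I$, the positive variation of $\ln\varrho$ on $I$ is
$$\Inc(\varrho;I)\rav\sup\Big\{\sum_{i=1}^k\max\Big(0,\ln\frac{\varrho(t_i)}{\varrho(t_{i-1})}\Big)\ \Big|\ t_0<\dots<t_k\ \mbox{in}\ I\Big\}.$$
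We set it equal to $+\infty$ if $\varrho$ vanishes somewhere in $I$.

\begin{Definition}
A profile is a nondecreasing function $w:(0,1)\to\mm{R}_{\geq0}$. Its mass is
$$m(w)\rav\int_0^1e^{-w(r)}\,dr.$$
A family of densities $\varrho_\lambda$ $(\lambda>0)$ is $w$-regular if $\varrho_\lambda(0)\to0$ as $\lambda\downarrow0$ and
\begin{equation}\label{reg}
\limsup_{\lambda\downarrow0}\Inc\big(\varrho_\lambda;[0,q[\varrho_\lambda](r))\big)\leq w(r)\qquad\forall r\in(0,1).
\end{equation}
\end{Definition}

In \cite{K15}, the left-hand side of \eqref{reg} is taken with the total variation. The family is called regular if this quantity is finite for every $r$, and flat at zero if it tends to $0$ with $r$. So every regular family with $\varrho_\lambda(0)\to0$ is $w$-regular for some $w$. For nonincreasing densities, one may take $w=0$, and then $m(w)=1$.

\begin{Definition}
A staircase with $p\geq1$ jumps is a density $\varrho$ that equals $a_j$ on $[t_j,t_{j+1})$ for $j=0,\dots,p$ and vanishes on $[t_{p+1},\infty)$, where
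$$0=t_0<t_1<\dots<t_{p+1},\qquad 1=a_0<a_1<\dots<a_p.$$
For a staircase, put
$$\varrho_\lambda(t)\rav\lambda\varrho(\lambda t),\qquad m(\varrho)\rav t_{p+1},\qquad \kappa(\varrho)\rav\max_{1\leq j\leq p}\frac{a_j}{a_{j-1}}.$$
A finite set of staircases is in general position if the numbers $(t_k-t_j)/(t_j-t_i)$, taken over all its members and all triples $1\leq i<j<k\leq p$, are pairwise distinct.
\end{Definition}

The family generated by a staircase is regular and flat at zero, and $\varrho_\lambda(0)=\lambda$. It is $w$-regular for $w(r)=\Inc(\varrho;[0,q[\varrho](r)))$. The mass of this profile is $\sum_ja_j(t_{j+1}-t_j)/a_j=m(\varrho)$, which explains the notation.

\section{Main result.}

\begin{theorem}\label{bound}
Consider a game with saddle point and a $w$-regular family $\varrho_\lambda$, and let $m=m(w)$. Then
\begin{gather}
m\alpha^++(1-m)\alpha^-\leq\liminf_{\lambda\downarrow0}\sup_\Omega\V[\varrho_\lambda]\leq\limsup_{\lambda\downarrow0}\sup_\Omega\V[\varrho_\lambda]\leq\alpha^+,\label{top}\\
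\alpha^-\leq\liminf_{\lambda\downarrow0}\inf_\Omega\V[\varrho_\lambda]\leq\limsup_{\lambda\downarrow0}\inf_\Omega\V[\varrho_\lambda]\leq(1-m)\alpha^++m\alpha^-.\label{bot}
\end{gather}
\end{theorem}

\begin{theorem}\label{example}
Let $\cR$ be a finite nonempty set of staircases, and let a number $\theta(\varrho)$ be given for each $\varrho\in\cR$. Assume one of the following:
\begin{enumerate}
\item[{\rm(a)}] $\cR$ consists of one staircase with one jump, and $m(\varrho)\leq\theta(\varrho)\leq1-m(\varrho)$;
\item[{\rm(b)}] $\cR$ is in general position, and $\kappa(\varrho)^2m(\varrho)\leq\theta(\varrho)\leq1-\kappa(\varrho)^2m(\varrho)$ for all $\varrho\in\cR$.
\end{enumerate}
Then there exists a game with saddle point such that $\alpha^-<\alpha^+$ and, for every $\varrho\in\cR$,
$$\V[\varrho_\lambda](\omega)=\alpha^-+\theta(\varrho)(\alpha^+-\alpha^-)+O(\lambda)\qquad\mbox{uniformly in }\omega\in\Omega.$$
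At each state of this game, $\V[\varpi_\lambda](\omega)$ tends either to $\alpha^+$ or to $\alpha^-$.
\end{theorem}

\begin{corollary}\label{crit}
Let $w$ be a profile.
\begin{enumerate}
\item Let $m(w)>1/2$. Then, in every game with saddle point and for every $w$-regular family, $\V[\varrho_\lambda]$ converges uniformly to a constant if and only if $\V[\varpi_\lambda]$ does, and the two constants are equal.
\item Let $m(w)<1/2$, and let $\theta_1,\dots,\theta_N\in(m(w),1-m(w))$. Then there are $N$ staircases that generate $w$-regular families, and one game with saddle point, for which the conclusions of Theorem~\ref{example} hold with these numbers $\theta_i$.
\end{enumerate}
\end{corollary}

By Theorem~\ref{bound}, a number $\theta_i$ outside $[m(w),1-m(w)]$ cannot occur in the second part. For a constant profile, the threshold is $w=\ln2$. For staircases with one jump, Theorems~\ref{bound} and \ref{example}(a) match exactly: the Tauberian theorem for constant limits holds if and only if $m(\varrho)>1/2$. If the two steps have equal length, then $m(\varrho)=2/(1+\kappa(\varrho))$, which gives the threshold $\kappa=3$ mentioned above.

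\begin{Remark}
In the game of Theorem~\ref{example}, every bounded payoff that depends on a bounded interval of time has a saddle point. So each of its families $\varrho_\lambda$ meets all the hypotheses of \cite[Theorem~1]{K15} except self-similarity, and the conclusion of that theorem fails at every state.
\end{Remark}

\begin{Remark}
We do not decide the case $m(w)=1/2$ for general profiles. For a nonconstant limit, Theorem~\ref{bound} only bounds its supremum and infimum.
\end{Remark}

\section{Proof of Theorems~\ref{bound}, \ref{example}.}

\subsection{Proof of Theorem~\ref{bound}.}

The following proposition is proved in Section~\ref{secP1}.

\begin{proposition}\label{P1}
Consider a game with saddle point. Let $\tau>0$ and $b\rav\inf_\Omega S_\tau0/\tau$. Let $f=a_k>0$ on $[(k-1)\tau,k\tau)$ for $k=1,\dots,n$, and let $f=0$ on $[n\tau,\infty)$. Then $\inf_\Omega\V[f]\geq b\tau\sum_ka_k$, and
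$$\sup_\Omega\V[f]\geq b\tau\sum_{k=1}^na_k+(\alpha^+-b)\,\tau\sum_{k=1}^na_k\prod_{i<k}\min\Big(1,\frac{a_i}{a_{i+1}}\Big).$$
\end{proposition}

Fix $\tau>0$, $r\in(0,1)$, and $\Lambda>w(r)$. Write $\varrho=\varrho_\lambda$ and $q=q[\varrho](r)$. For small $\lambda$, the nondecreasing function
$$E(t)\rav\exp\Inc(\varrho;[0,t])$$
does not exceed $e^\Lambda$ on $[0,q)$, and $d\rav\varrho/E$ is positive and nonincreasing there. In particular, $\varrho\leq\varrho(0)e^\Lambda$ on $[0,q)$, so $q\to\infty$ as $\lambda\downarrow0$.

Let $n$ be the largest integer with $n\tau<q$. Put $E_k\rav E(k\tau)$, $d_k\rav d(k\tau)$, and $a_k\rav d_kE_{k-1}$. For $t\in[(k-1)\tau,k\tau)$,
$$0\leq\varrho(t)-a_k\leq d_{k-1}E_k-d_kE_{k-1}\leq e^\Lambda(d_{k-1}-d_k)+\varrho(0)(E_k-E_{k-1}).$$
Sum these inequalities and add the interval $[n\tau,q)$. The corresponding step function $f$ satisfies
\begin{equation}\label{mass}
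f\leq\varrho,\qquad\tau\sum_{k=1}^na_k\geq r-3\tau\varrho(0)e^\Lambda.
\end{equation}
Next, $\min(1,a_i/a_{i+1})\geq E_{i-1}/E_i$ and $E_0=1$. Hence
\begin{equation}\label{prod}
\tau\sum_{k=1}^na_k\prod_{i<k}\min\Big(1,\frac{a_i}{a_{i+1}}\Big)\geq\tau\sum_{k=1}^nd_k\geq\int_0^qd(t)\,dt-\tau\varrho(0).
\end{equation}
The substitution $s=\int_0^t\varrho$ turns the last integral into $\int_0^rds/E(q[\varrho](s))$. By \eqref{reg}, the upper limit of $E(q[\varrho](s))$ as $\lambda\downarrow0$ is at most $e^{w(s')}$ for every $s'>s$. So it is at most $e^{w(s)}$ for almost all $s$.

We have $\V[\varrho]\geq\V[f]$ and $0\leq b\leq\alpha^-\leq\alpha^+$. Proposition~\ref{P1}, \eqref{mass}, \eqref{prod}, and Fatou's lemma now give
$$\liminf_{\lambda\downarrow0}\inf_\Omega\V[\varrho_\lambda]\geq br,\qquad
\liminf_{\lambda\downarrow0}\sup_\Omega\V[\varrho_\lambda]\geq br+(\alpha^+-b)\int_0^re^{-w(s)}\,ds.$$
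Let $r\to1$ and $\tau\to\infty$, so that $b\to\alpha^-$. We obtain the first inequalities in \eqref{top} and \eqref{bot}.

To obtain the last ones, swap the players and replace $g$ by $1-g$. This gives a game with saddle point in which $\V[\varrho_\lambda]$ and $\alpha^\pm$ become $1-\V[\varrho_\lambda]$ and $1-\alpha^\mp$.
\bo

\subsection{Construction of the game.}

Assume the conditions of Theorem~\ref{example}. For $\varrho\in\cR$, put
$$c\rav2\theta(\varrho)-1,\qquad R\rav\int_{t_1}^\infty\varrho=1-t_1,\qquad b^+\rav\frac{c-R}{t_1},\qquad b^-\rav\frac{c+R}{t_1}.$$
Let $\beta^\pm_\varrho(t)$ equal $b^\pm$ for $t<t_1$ and $\pm1$ for $t\geq t_1$. Since $|c|\leq1-2m(\varrho)<1-2t_1=R-t_1$, we have
\begin{equation}\label{beta}
b^+<-1,\qquad b^->1,\qquad\int_0^\infty\varrho\,\beta^\pm_\varrho\,dt=c.
\end{equation}

We first describe a game with perfect information that is played in stages $0,1,2,\dots$ It depends on a large constant $K$, to be chosen below. A {\it position} is a tuple
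$$\xi=(s,\varrho,T,n,x),\qquad s\in\{+,-\},\quad\varrho\in\cR,\quad T\geq1,\quad n\in\{0,1,\dots\},\quad x\geq0.$$
We call $(\varrho,T,n)$ the {\it schedule}, $n$ its clock, and $x$ the {\it account}. If $s=+$, the first player is the {\it creditor} and the second is the {\it debtor}. If $s=-$, the roles are reversed. At each stage, the creditor decides whether to continue or to cancel, and then the debtor moves.
\begin{itemize}
\item {\it The creditor continues.} If $n=\lceil Tt_j\rceil$ for some jump $t_j$ of $\varrho$ $(1\leq j\leq p)$, the account $x$ is first reset to $0$. The debtor picks $e\in[-K,K]$ with $x+e\geq0$. The stage payoff is $\beta^s_\varrho(n/T)+se$, and the next position is $(s,\varrho,T,n+1,x+e)$.
\item {\it The creditor cancels.} The stage payoff is $0$. The debtor picks any schedule $(\varrho',T',n')$, and the next position is $(-s,\varrho',T',n',0)$.
\end{itemize}
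All stage payoffs lie in $[-C,C]$ for some constant $C$.

The idea is as follows. In the long run, the debtor pays $1$ per stage. When the weights jump up, the debtor gains by paying in advance just before the jump and withdrawing the advance just after it. The creditor may keep the advance by cancelling, but then becomes the debtor. The new creditor can choose a schedule whose resets fall on the remaining jumps, and this rules out any further gain of that kind.

Let us place this game in the framework of Section~1. A state is a triple $\omega=(\xi,\gamma,\tau)$, where $\xi$ is a position, $\gamma\in[-C,C]$, and $\tau\in(0,1]$. Put $g(\omega)\rav(C+\gamma)/(2C)$. Along a process, $\xi$ and $\gamma$ stay constant while $\tau$ decreases at unit speed. At the instant when $\tau$ would reach $0$, a stage is played at $\xi$, and the state becomes (next position, stage payoff, $1$). Let $\mm{K}$ be the set of all such processes.

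A rule of a player prescribes that player's moves as a function of the past of the process and, for the debtor, of the creditor's current decision. The families $\mA$ and $\mB$ consist of the sets of all processes compatible with a rule of the respective player. The axioms hold for the following reasons.
\begin{itemize}
\item Two rules generate a process from every state. This gives $(p)$ and $(s)$.
\item A rule may depend on the initial state. This gives $(\omega)$.
\item Consider the rule that follows one rule up to time $t$ inclusive, and then follows another as if the game began at $z(t)$. Its set of processes is the concatenation $\diamond_t$ of the two sets. This gives $(\diamond)$.
\item A bounded payoff on a bounded interval of time involves a bounded number of moves with perfect information. It has a saddle point by backward induction. This gives $(v)$.
\end{itemize}

\subsection{Proof of Theorem~\ref{example}.}

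{\bf The Ces\`aro values.}
From any position, the second player can keep the sum of the first $N$ stage payoffs at most $N$. If she is the creditor, she first cancels. As the debtor, she plays $e=0$. If her opponent cancels, she picks a schedule with $n\geq Tt_1$ and never cancels again; from then on, the payoffs are $-1-e$, and the partial sums of $e$ are nonnegative.

From a position with $s=+$, the first player obtains at least $N-O(1)$ by never cancelling, where $O(1)$ depends on the position. The symmetric statements hold too. Hence $\alpha^\pm=(C\pm1)/(2C)$, and $\V[\varpi_\lambda](\omega)\to\alpha^s$, where $s$ is the sign of the position in $\omega$.

\medskip
{\bf Reduction to one inequality.}
Fix $\varrho\in\cR$, with its numbers $t_j,a_j,c,R,b^\pm$, and write $\beta^\pm=\beta^\pm_\varrho$. Let $T=1/\lambda\geq1$. Denote by $W_T(\xi)$ the value of the game in stages in which stage $k$ has the weight $y_k\rav\varrho(k/T)/T$. All the constants in $O(\cdot)$ below depend only on $\cR$, $\theta$, and $K$.

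From the state $(\xi,\gamma,\tau)$, stage $k$ occupies the time interval $[\tau+k,\tau+k+1)$. The integrals of $\varrho_\lambda$ over these intervals differ from the $y_k$ by $O(\lambda)$ in total. Therefore
$$\V[\varrho_\lambda](\xi,\gamma,\tau)=\frac{C+W_T(\xi)}{2C}+O(\lambda),$$
and we have to show that $W_T=c+O(1/T)$.

Swapping the players and changing the sign of the payoffs gives the game built from $1-\theta$ instead of $\theta$. This change preserves conditions (a) and (b). So it suffices to prove that, for all sufficiently large $K$,
\begin{equation}\label{goal}
W_T(\xi)\leq c+O(1/T)\qquad\mbox{for all positions }\xi.
\end{equation}
We may also assume that $s=+$. Otherwise, the second player cancels at once, and the shift of the weights by one stage changes the value by at most $C\sum_k|y_{k+1}-y_k|=O(1/T)$.

\medskip
{\bf The reply to a cancellation.}
If the first player cancels at stage $k$, the second picks the schedule $(\varrho,T,k+1)$ and never cancels. From then on, the clock equals the number of the stage. The weights are constant on each block of stages $\lceil Tt_j\rceil\leq l<\lceil Tt_{j+1}\rceil$. On the part of such a block after stage $k$, the account starts from $0$, so the sum of the debtor's moves $e$ over this part is nonnegative. Hence the weighted payoff after stage $k$ is at most
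\begin{equation}\label{floor}
\sum_{l>k}y_l\,\beta^-(l/T)=\int_{k/T}^\infty\varrho\,\beta^-\,dt+O(1/T).
\end{equation}

\medskip
{\bf The play before a cancellation.}
Let $\xi=(+,\varrho',T',n,x)$, and let $t'_1,\dots,t'_{p'}$ be the jumps of $\varrho'$. The map $L(t)\rav(T't-n)/T$ is affine and increasing, and $L(0)\leq0$. Put $\beta\rav\beta^+_{\varrho'}\circ L^{-1}$. Until a cancellation, the payoff at stage $l$ is $\beta(l/T)+e$, and the resets occur at the stages $\lceil TL(t'_i)\rceil$.

A {\it transfer} at a jump $t_j$ of $\varrho$ consists of an amount $D\geq0$ and an interval $[u,v)$ with $t_{j-1}\leq u<t_j<v\leq t_{j+1}$. Its rate is $D/(t_j-u)$ on $[u,t_j)$ and $-D/(v-t_j)$ on $[t_j,v)$. It is {\it admissible} if both rates lie in $[-K,K]$ and no point $L(t'_i)$ lies in $(u,v)$. A {\it plan} is a set of admissible transfers with disjoint intervals. Given a plan, let $e(t)$ be the rate on these intervals and $0$ elsewhere, and put
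$$H(t)\rav\int_0^t\varrho\,(\beta+e-\beta^-)\,dt'.$$

The following proposition is proved in Section~\ref{secP2}.

\begin{proposition}\label{P2}
Let the conditions of Theorem~\ref{example} hold, and let $K$ be sufficiently large. Then, for all $\varrho,\varrho'\in\cR$ and every increasing affine $L$ with $L(0)\leq0$, there is a plan such that $H(t)\leq0$ for all $t\geq0$.
\end{proposition}

Take such a plan. At stage $l$, the second player plays $e(l/T)$, except that she never withdraws more than the account holds. By admissibility, no reset destroys a deposit made during a transfer before that transfer ends. In a transfer, she deposits at least $TD-K$ and is due to withdraw at most $TD+K$. So the exception changes the weighted payoff by $O(1/T)$.

The step function $\varrho(\beta+e)$ is uniformly bounded and has a bounded number of steps. Its Riemann sums therefore differ from its integrals by $O(1/T)$. If the first player cancels at stage $k$, then, by \eqref{floor} and \eqref{beta}, the total payoff is at most
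$$\int_0^{k/T}\varrho\,(\beta+e)\,dt+\int_{k/T}^\infty\varrho\,\beta^-\,dt+O(1/T)=c+H(k/T)+O(1/T).$$
If he never cancels, the total payoff is $c+H(t_{p+1})+O(1/T)$. Since $H\leq0$, this proves \eqref{goal}.
\bo

\subsection{Proof of Corollary~\ref{crit}.}

Write $m=m(w)$, and let $m>1/2$. If $\V[\varrho_\lambda]$ converges uniformly to a constant, then Theorem~\ref{bound} places this constant in the interval \eqref{interval}. Hence $(2m-1)(\alpha^+-\alpha^-)\leq0$, and both $\alpha^+$ and $\alpha^-$ equal the constant. The converse follows from the outer bounds $\alpha^-$ and $\alpha^+$ in \eqref{bot} and \eqref{top}.

Now let $m<1/2$. Choose $\epsi\in(0,\ln2)$ such that
$$e^{2\epsi}(e^\epsi m+2\epsi)\leq\min(\theta_i,1-\theta_i),\qquad i=1,\dots,N,$$
and a natural $J$ with $e^{-J\epsi}\leq\epsi$. Put $s_j\rav\inf\{r\,|\,w(r)\geq j\epsi\}$, where $\inf\varnothing\rav1$. We have $s_1<1$, since otherwise $m\geq e^{-\epsi}>1/2$. Let $p$ be the largest $j\leq J$ with $s_j<1$.

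The vectors $r_1<\dots<r_p<1$ with $s_j<r_j<s_j+\epsi/p$ form a nonempty open set. To each of them assign the staircase with $a_j=e^{j\epsi}$ and $\int_0^{t_j}\varrho=r_j$. Let $j(r)$ be the number of indices with $r_j<r$. Then
$$\Inc\big(\varrho;[0,q[\varrho](r))\big)=j(r)\epsi\leq w(r),$$
so this staircase generates a $w$-regular family.

The intervals $[s_j,r_j]$ have total length at most $\epsi$. Outside them, either $j(r)=J$ or $w(r)<(j(r)+1)\epsi$. Thus
$$m(\varrho)=\int_0^1e^{-j(r)\epsi}\,dr\leq e^\epsi m+2\epsi,\qquad\kappa(\varrho)=e^\epsi.$$
The map $(r_1,\dots,r_p)\mapsto(t_1,\dots,t_p)$ is a linear bijection. For $N$ staircases, general position fails only on finitely many proper algebraic subsets of $\mm{R}^{Np}$. So we can choose $N$ distinct staircases of this kind in general position and apply Theorem~\ref{example}(b).
\bo

\section{Proof of Proposition~\ref{P1}.}\label{secP1}

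Put $\Phi U\rav S_\tau U-b\tau$ and $\gamma\rav(\alpha^+-b)\tau$. The operator $\Phi$ is monotone and commutes with the addition of constants, and $\Phi0\geq0$. Define $U_{n+1}\rav0$ and $U_k\rav a_k\Phi(U_{k+1}/a_k)$. By \eqref{rec},
$$\V[f]=U_1+b\tau\sum_{k=1}^na_k.$$
By induction, $U_k\geq0$ for all $k$. This proves the first assertion.

Fix $\delta\in(0,1)$. By the contraction principle, there is a bounded function $\varphi$ with $\varphi=\Phi((1-\delta)\varphi)$. Let $M\rav\sup_\Omega\varphi$. The function $\psi\rav(1-\delta)\varphi$ satisfies $\Phi\psi=\psi+\delta\varphi\leq\psi+\delta M$, so $\Phi^N\psi\leq\psi+N\delta M$ for all $N$. On the other hand, $\Phi^N\psi$ stays within a bounded distance of $\Phi^N0=S_{N\tau}0-Nb\tau$, so $\sup_\Omega\Phi^N\psi/N\to\gamma$. Therefore
\begin{equation}\label{KN}
\delta M\geq\gamma.
\end{equation}

Put $a_{n+1}\rav a_n$ and $\chi_k\rav\min(1,a_k/a_{k+1})$, and define
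$$Q_{n+1}\rav0,\qquad Q_k\rav(1-\delta)\chi_kQ_{k+1}+a_k\gamma.$$
We claim that
\begin{equation}\label{ind}
U_k\geq Q_k+a_k(\varphi-M),\qquad k=n+1,\dots,1.
\end{equation}
For $k=n+1$, this holds because $\varphi\leq M$. Assume it for $k+1$. Since $U_{k+1}\geq0$, $\chi_ka_{k+1}\leq a_k$, and $\varphi-M\leq0$, we have
$$U_{k+1}\geq(1-\delta)\chi_kU_{k+1}\geq(1-\delta)\chi_kQ_{k+1}+(1-\delta)a_k(\varphi-M).$$
Apply the monotone operator $a_k\Phi(\,\cdot\,/a_k)$ to both sides:
\begin{eqnarray*}
U_k&\geq&(1-\delta)\chi_kQ_{k+1}-(1-\delta)a_kM+a_k\varphi\\
&=&(1-\delta)\chi_kQ_{k+1}+a_k\delta M+a_k(\varphi-M).
\end{eqnarray*}
In view of \eqref{KN}, this gives \eqref{ind} for $k$.

Taking the supremum in \eqref{ind} for $k=1$, we obtain
$$\sup_\Omega U_1\geq Q_1=\gamma\sum_{k=1}^n(1-\delta)^{k-1}a_k\prod_{i<k}\chi_i.$$
It remains to let $\delta\downarrow0$.
\bo

\section{Proof of Proposition~\ref{P2}.}\label{secP2}

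The set $\cR$ is finite, so we may fix $\varrho$ and $\varrho'$. We construct plans whose rates are bounded independently of $L$. Put $\sigma\rav L(t'_1)$ and $v\rav(t_1+t_2)/2$. Under condition (b), fix $\delta_1\in(0,t_1)$ so small that
\begin{equation}\label{d1}
\frac{a_1(1-b^+)\delta_1}{a_1-1}\leq2R,\qquad\frac{t_2}{t_1}(t_1-\delta_1)\geq v.
\end{equation}

\medskip
{\bf Case 1: either (a) holds, or (b) holds with $\varrho'=\varrho$ and $\sigma\geq t_1-\delta_1$.}
In both situations $\varrho'=\varrho$, so $\beta=b^+$ before $\sigma$ and $\beta=1$ from $\sigma$ on. The function $H_0(t)\rav\int_0^t\varrho(\beta^+-\beta^-)$ equals $-2Rt/t_1$ on $[0,t_1]$ and $-2\int_t^\infty\varrho$ afterwards. Thus $H_0\leq0$. If $\sigma\geq t_1$, then $\beta\leq\beta^+$, and the empty plan gives $H\leq H_0\leq0$.

Let $\sigma<t_1$, and put $u\rav\max(\sigma,0)$. Use one transfer at $t_1$, with the interval $[u,v)$ and the amount
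$$D\rav\frac{(1-b^+)(t_1-u)}{a_1-1}.$$
Its rates are bounded independently of $L$. We have $L(t_1)=\sigma\leq u$, and under (a) there are no other resets. Under (b), $L(0)\leq0$ and \eqref{d1} give $L(t_2)\geq(t_2/t_1)L(t_1)\geq v$. So the transfer is admissible for large $K$.

On $[0,u]$ we have $H=H_0$. The same holds on $[v,\infty)$, because $(1-b^+)(t_1-u)+D-a_1D=0$. The function $H$ is affine on $[u,t_1]$ and on $[t_1,v]$, and
$$H(t_1)=-2R+(1-b^+)(t_1-u)+D=-2R+a_1D.$$
It therefore suffices to check that $a_1D\leq2R$. Under (b), this follows from \eqref{d1}. Under (a), we have $m(\varrho)=t_1+R/a_1$, and hence
$$(a_1-1)D\leq(1-b^+)t_1=1-c\leq2\big(1-m(\varrho)\big)=2R\,\frac{a_1-1}{a_1}.$$

\medskip
{\bf Case 2: (b) holds, and we are not in Case 1.}
Let $0<2\delta<\min_j(t_{j+1}-t_j)$. Call a jump $t_j$ {\it blocked} if some $L(t'_i)$ lies in $(t_j-\delta,t_j+\delta)$, and {\it free} otherwise. We claim that at most two jumps are blocked, provided $\delta$ is small enough, independently of $L$.

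Suppose that $t_{j_1}<t_{j_2}<t_{j_3}$ are blocked by $L(t'_{i_1}),L(t'_{i_2}),L(t'_{i_3})$. Then $i_1<i_2<i_3$. Since $L$ preserves ratios of lengths,
$$\frac{t'_{i_3}-t'_{i_2}}{t'_{i_2}-t'_{i_1}}=\frac{t_{j_3}-t_{j_2}}{t_{j_2}-t_{j_1}}+O(\delta).$$
There are finitely many such ratios. For small $\delta$, general position therefore forces $\varrho'=\varrho$ and $(i_1,i_2,i_3)=(j_1,j_2,j_3)$. Then the affine function $L(t)-t$ is less than $\delta$ in absolute value at $t_{j_1}$ and at $t_{j_2}$, so $\sigma-t_1=O(\delta)$. For small $\delta$, this puts us in Case~1, and the claim follows. Fix such a $\delta$.

Write $\kappa=\kappa(\varrho)$ and $m=m(\varrho)$. Let $\Pi(t)$ be the product of the ratios $a_j/a_{j-1}$ over the free jumps $t_j\leq t$. By the claim, $\varrho/\Pi\leq\kappa^2$. Also, $\varrho$ vanishes outside $[0,m)$. Hence the function
$$h(t)\rav2\Pi(t)\Big(\kappa^2m-\int_0^t\frac{\varrho}{\Pi}\,dt'\Big)$$
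is nonnegative. Moreover, $h\leq a_p$, since $2\kappa^2m\leq1$.

At each free jump $t_j$, use the transfer with the interval $[t_j-\delta,t_j+\delta)$ and the amount $D_j\rav h(t_j-0)/a_{j-1}$. For $K\geq a_p/\delta$, these transfers form a plan. Between the jumps, $h'=-2\varrho$. At a free jump, $h$ increases by $(a_j-a_{j-1})D_j$. Thus
\begin{equation}\label{h}
h(t)=2\kappa^2m-2\int_0^t\varrho\,dt'+\sum_{t_j\leq t,\ t_j\ {\rm free}}(a_j-a_{j-1})D_j.
\end{equation}

Since $\beta\leq1$, we have $H\leq G$, where
$$G(t)\rav F(t)+\int_0^t\varrho\,e\,dt',\qquad F(t)\rav\int_0^t\varrho\,(1-\beta^-)\,dt'.$$
By \eqref{beta}, $F\leq0$ on $[0,t_1]$. For $t\geq t_1$, we have $F(t)=2\int_0^t\varrho-(1+c)$. Put $\eta\rav1+c-2\kappa^2m$; by condition (b), $\eta\geq0$.

Let $t$ lie outside the open intervals $(t_j-\delta,t_j+\delta)$ of the transfers. If $t<t_1$, then $G(t)=F(t)\leq0$. If $t\geq t_1$, each completed transfer contributes $-(a_j-a_{j-1})D_j$ to $G(t)$, and \eqref{h} gives
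$$G(t)=-\eta-h(t)\leq0.$$
At a free jump, the same formula gives
$$G(t_j)=-\eta-h(t_j-0)+a_{j-1}D_j=-\eta\leq0.$$
Finally, $G$ is affine on $[t_j-\delta,t_j]$ and on $[t_j,t_j+\delta]$. Hence $H\leq G\leq0$ everywhere.
\bo

\end{document}
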